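# KARUSH-KUHN-TUCKER CONDITIONS FOR MULTIOBJECTIVE FRACTIONAL PROGRAMMING WITH NON-LIPSCHITZ OBJECTIVES, VIA CONVEXIFICATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For local weak efficient solutions of multiobjective fractional problems in $\mathbb R^m$, a Karush-Kuhn-Tucker rule with bounded upper semi-regular convexificators is known under the Abadie constraint qualification and local Lipschitz continuity of the objective data. We obtain the same rule when the numerators and the negated denominators are only lower semicontinuous near the solution, provided that each satisfies a one-sided Lipschitz estimate along vectors which, together with the linearized cone, span $\mathbb R^m$. No such vector is needed when this cone has interior points, and for a nonzero cone the spanning condition cannot be relaxed. Moreover, for every lower semicontinuous subadditive modulus dominating the norm, we find the constraint qualification that is necessary and sufficient for the rule to hold for all objective data with that modulus and bounded convexificators. This covers the Lipschitz, Hölder and lower semicontinuous classes. As in the known rule, the cone generated by the constraints enters through its closure.

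## 1. Introduction

In multiobjective fractional programming several ratios, such as cost per unit of time or risk per unit of return, are minimized simultaneously; see [20] for fractional models. The problem studied here (MFP) is

$$
\begin{aligned}
\min\ \ &\Big(\frac{f_1(x)}{k_1(x)},\dots,\frac{f_p(x)}{k_p(x)}\Big)\\
\text{s.t.}\ \ &g_j(x)\le 0,\quad j\in J,\\
&h_i(x)=0,\quad i\in I,
\end{aligned}
$$

where $J$ and $I$ are finite, all functions are real-valued on $\mathbb R^m$, and $f_l\ge0$, $k_l>0$ for $l\in L:=\{1,\dots,p\}$. Convexificators [4, 5, 12] describe such functions through bounds on directional derivatives at a single point. They have led to many multiplier rules; see, e.g., [6, 7, 14]. Our starting point is the theorem of Alavi Hejazi and Nobakhtian [1, Theorem 3.5]. It gives Karush-Kuhn-Tucker (KKT) conditions for MFP under a generalized Abadie constraint qualification (CQ), when $f_l,k_l,h_i$ are locally Lipschitz and the convexificators of $f_l$ and $-k_l$ are bounded.

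Lipschitz continuity of the objectives closes a gap in that proof. A convexificator gives descent along rays, whereas the Abadie condition supplies feasible points that are merely asymptotic to rays. The results known to us close this gap in one of two ways. Either the objectives are assumed to be Lipschitz or Hadamard differentiable, or a stronger CQ of Zangwill or Cottle type supplies feasible rays; see [2, 8, 22], and [16] for a recent treatment with Lipschitz data. Lower semicontinuous objectives can also be handled by subgradients at neighboring points, under qualification conditions that involve the objective [15]. Weakest CQs are known for differentiable objectives, from Gould and Tolle [9] in the scalar case and from [10, 21] in the multiobjective case.

Our purpose is to determine how much regularity of the objectives the rule needs. Let $P$ be the polar of the cone generated by the convexificators of the active constraints. For bounded convexificators of the objective data, we prove the following.

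1. Under the CQ of [1], it suffices that each of $f_l$ and $-k_l$ be lower semicontinuous near the solution and Lipschitz from above along $m-\dim P$ vectors that span $\mathbb R^m$ together with $P$. The vectors may differ from one function to another. If $P$ has interior points, lower semicontinuity alone suffices (Theorem 3.7).
2. To each modulus $\omega$, in the sense of Section 2, we attach a tangent cone $T_\omega$ of the feasible set. The rule holds for all objective data with modulus $\omega$ if and only if $P\subseteq T_\omega$ (Theorems 3.7 and 3.8).
3. For a given $P\ne\{0\}$, the Abadie condition suffices for the modulus $\omega$, over all constraint systems, if and only if $P$ and the Lipschitz directions of $\omega$ span $\mathbb R^m$ (Corollary 3.9).

We also weaken the boundedness assumption and require no continuity of the constraint functions. As in [1], the objectives do not enter the CQs, and multipliers for the individual constraints are obtained when the cone they generate is closed.

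The scalarization and the use of separation follow [1]. The gap described above is closed by a Baire category argument of the kind that goes back to Osgood [18]. Zajíček [23] compares Gâteaux and Hadamard derivatives outside small sets of base points; here the base point is fixed and the exceptional sets consist of directions. Our one-sided estimates are related to Rockafellar's directional Lipschitz property [19], but are not required for an open set of directions. Lemma 3.2 is a decomposition of Cantor-Bendixson type [13], and the proof of Theorem 3.8 uses McShane's extension formula [17].

Section 2 fixes the notation and the classes of functions. Section 3 introduces the CQs, compares them, and proves the KKT conditions and their converse. It ends with an example having discontinuous objectives.

## 2. Preliminaries

For $C\subseteq\mathbb R^m$, we write $\operatorname{cl}C$, $\operatorname{int}C$, $\operatorname{co}C$, $\operatorname{span}C$ and $C^\circ$ for the closure, interior, convex hull, linear span and negative polar cone. The convex cone generated by $C$, with the origin included, is $\operatorname{cone}C$. The distance function is $d_C$, the support function is $\sigma_C(v):=\sup_{\xi\in C}\langle\xi,v\rangle$, and $B(v,r)$ is an open ball. For $\bar x\in S\subseteq\mathbb R^m$, the contingent cone and the cone of feasible directions are

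$$
\begin{aligned}
T(S,\bar x)&:=\{v:\ \exists\, t_n\downarrow0,\ v_n\to v\text{ with }\bar x+t_nv_n\in S\},\\
D(S,\bar x)&:=\{v:\ \bar x+tv\in S\text{ for all small }t>0\}.
\end{aligned}
$$

The upper Dini derivative of $\varphi:\mathbb R^m\to\mathbb R$ is
$$\varphi^+(\bar x;v):=\limsup_{t\downarrow0}t^{-1}[\varphi(\bar x+tv)-\varphi(\bar x)].$$
A closed set $\partial^*\varphi(\bar x)$ is an *upper semi-regular convexificator* of $\varphi$ at $\bar x$ if $\varphi^+(\bar x;v)\le\sigma_{\partial^*\varphi(\bar x)}(v)$ for all $v$; see [5]. All convexificators below are of this kind. Taking $v=0$ shows that they are nonempty, so their support functions never take the value $-\infty$.

We call $\varphi$ *Lipschitz from above along $z$* near $\bar x$ if there are $M>0$ and a neighborhood $N$ of $\bar x$ such that
$$\varphi(x+sz)\le\varphi(x)+Ms\qquad\text{whenever } s\ge0\text{ and }x,\,x+sz\in N.$$
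For instance, this holds if $\varphi$ is nonincreasing along $z$.

A *modulus* is a lower semicontinuous (lsc) function $\omega:\mathbb R^m\to[0,+\infty]$ such that
$$\omega(0)=0,\qquad \omega(w+w')\le\omega(w)+\omega(w'),\qquad \omega(w)\ge\|w\|.$$
We say that $\varphi$ *has modulus $\omega$* near $\bar x$ if it is lsc on a neighborhood $N$ of $\bar x$ and, for some $M>0$,
$$\varphi(y)\le\varphi(x)+M\omega(y-x)\qquad\forall x,y\in N.\tag{1}$$
This class contains the locally Lipschitz functions and is stable under sums, nonnegative multiples and finite maxima. The *Lipschitz directions* of $\omega$ form the set
$$V_\omega:=\{z:\omega'(z)<+\infty\},\qquad\text{where }\ \omega'(z):=\sup_{t>0}t^{-1}\omega(tz).$$
The function $\omega'$ is sublinear and dominates the norm. Thus $V_\omega$ is a convex cone, and $Z_\varepsilon:=\{z:\omega'(z)\le\varepsilon\}$ is a convex set containing $0$ with the same span as $V_\omega$.

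**Remark 1.** The following moduli will be used, where $0<\beta<1$ and $\|e\|=1$.

| Modulus | Functions near $\bar x$ | $V_\omega$ |
|---|---|---|
| $\omega_1(w)=\Vert w\Vert$ | Lipschitz | $\mathbb R^m$ |
| $\omega_\beta(w)=\Vert w\Vert+\Vert w\Vert^\beta$ | $\beta$-Hölder | $\{0\}$ |
| $\omega_{\beta,e}(w)=\Vert w\Vert+\vert\langle w,e\rangle\vert^\beta$ | $\beta$-Hölder, and Lipschitz along $e^\perp$ | $e^\perp$ |
| $\omega_0(w)=+\infty$ for $w\neq0$ | lsc | $\{0\}$ |

**Proposition 1.** *If $s_n\to0^+$, $z_n\to z$ and $\omega(s_nz_n)\le cs_n$ for all $n$, then $\omega'(z)\le c$.*

*Proof.* Fix $t>0$ and let $N_n:=\lfloor t/s_n\rfloor$. Then $N_ns_nz_n\to tz$, and subadditivity gives $\omega(N_ns_nz_n)\le cN_ns_n\le ct$. Lower semicontinuity yields $\omega(tz)\le ct$. $\square$

From now on, $S$ is the feasible set of MFP, $\bar x\in S$, and $J(\bar x):=\{j:g_j(\bar x)=0\}$. The point $\bar x$ is a *weak efficient solution* if no $x\in S$ makes all $p$ ratios strictly smaller. It is a *local* weak efficient solution if this holds for the feasible points near $\bar x$.

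We fix convexificators at $\bar x$ of $g_j$ $(j\in J(\bar x))$ and of $\pm h_i$ $(i\in I)$, and put

$$
\Delta:=\sum_{j\in J(\bar x)}\operatorname{cone}\partial^*g_j(\bar x)+\sum_{i\in I}\operatorname{cone}\partial^*h_i(\bar x)+\sum_{i\in I}\operatorname{cone}\partial^*(-h_i)(\bar x),\qquad P:=\Delta^\circ .
$$

We call $P$ the *linearized cone*.

**Remark 2.** In [1], each $h_i$ is locally Lipschitz and $\partial^*(\pm h_i)(\bar x)=\pm\partial_Ch_i(\bar x)$, where $\partial_C$ is the Clarke subdifferential [3]. The conditions GACQ and GZCQ of [1] require that
$$L(S,\bar x):=\{v:\ g_j^+(\bar x;v)\le0,\ \ \sigma_{\partial_Ch_i(\bar x)}(\pm v)\le0,\ \ j\in J(\bar x),\ i\in I\}$$
be contained in $T(S,\bar x)$ and in $\operatorname{cl}D(S,\bar x)$, respectively. With this choice of convexificators, $P\subseteq L(S,\bar x)$.

## 3. Constraint qualifications and Karush-Kuhn-Tucker necessary optimality conditions

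We first construct the tangent cone attached to a modulus and compare the resulting CQ with those of [1]. Then we prove the KKT conditions and show that the CQ is also necessary. In all proofs we translate coordinates so that $\bar x=0$.

Fix a modulus $\omega$ and $\varepsilon>0$. A pair $(t,u)\in(0,\infty)\times\mathbb R^m$ is *$\varepsilon$-admissible* if
$$\omega(x-\bar x-tu)\le\varepsilon t\qquad\text{for some }x\in S.$$
A set $K\subseteq\mathbb R^m$ is *$\varepsilon$-self-tangent* if for every $v\in K$ there are $\varepsilon$-admissible pairs $(t_n,u_n)\to(0,v)$ with $u_n\in K$. Unions and closures of such sets have the same property. Hence there is a largest $\varepsilon$-self-tangent set $K_\varepsilon$, which is closed and contains $0$. Rescaling $t$ shows that $cK_\varepsilon=K_{c\varepsilon}$ for $c>0$. Consequently,
$$T_\omega(S,\bar x):=\bigcap_{\varepsilon>0}K_\varepsilon$$
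is a closed cone.

**Definition 3.1.** At the point $\bar x$,

1. the Abadie CQ (ACQ) holds if $P\subseteq T(S,\bar x)$;
2. the $\omega$-Abadie CQ ($\omega$-ACQ) holds if $P\subseteq T_\omega(S,\bar x)$.

Call a set $F$ *$\varepsilon$-remote* if, for some $\delta>0$, no pair in $(0,\delta]\times F$ is $\varepsilon$-admissible. Remote sets describe the complement of $K_\varepsilon$.

**Lemma 3.2.** *An open set $O$ is disjoint from $K_\varepsilon$ if and only if it is contained in a countable union of compact $\varepsilon$-remote sets.*

*Proof.* Suppose that such sets $F_n$ cover $O$ and that $O\cap K_\varepsilon\ne\emptyset$. The space $O\cap K_\varepsilon$ is locally compact. By Baire's theorem, there are an index $n$ and an open ball $W\subseteq O$ with $\emptyset\ne W\cap K_\varepsilon\subseteq F_n$. Self-tangency at a point of $W\cap K_\varepsilon$ gives $\varepsilon$-admissible pairs $(t,u)$ with $u\in F_n$ and $t$ arbitrarily small. This contradicts the remoteness of $F_n$.

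Conversely, let $U$ be the union of all open sets that admit such a cover. By the Lindelöf property, $U$ admits one too. We claim that $K:=\mathbb R^m\setminus U$ is $\varepsilon$-self-tangent. Otherwise there are $v\in K$ and $\delta>0$ such that the compact set $F:=K\cap\operatorname{cl}B(v,\delta)$ is $\varepsilon$-remote. Since $B(v,\delta)\subseteq U\cup F$, this ball admits a cover, and so $v\in U$, a contradiction. Hence $K\subseteq K_\varepsilon$, and every set disjoint from $K_\varepsilon$ lies in $U$. $\square$

The next theorem locates $T_\omega$ among the classical cones and computes it for continuous moduli.

**Theorem 3.3.** *Let $\omega$ be a modulus.*

*(i) For every $\varepsilon>0$, $K_\varepsilon\subseteq T(S,\bar x)-Z_\varepsilon$. Moreover,*
$$\operatorname{cl}D(S,\bar x)\subseteq T_{\omega_0}(S,\bar x)\subseteq T_\omega(S,\bar x)\subseteq T_{\omega_1}(S,\bar x)=T(S,\bar x).$$

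*(ii) If $\omega$ is finite and continuous, then $v\in T_\omega(S,\bar x)$ if and only if $\rho(u_n)\to0$ for some sequence $u_n\to v$, where*
$$\rho(u):=\liminf_{t\downarrow0}\ t^{-1}\inf_{x\in S}\omega(x-\bar x-tu).$$

*Proof.* (i) Let $v\in K_\varepsilon$. Take $(t_n,u_n)\to(0,v)$ and $x_n\in S$ with $\omega(x_n-t_nu_n)\le\varepsilon t_n$. The sequence $x_n/t_n$ is bounded, so a subsequence converges to some $y\in T(S,0)$. Proposition 1 gives $y-v\in Z_\varepsilon$, which proves the first assertion. In particular $\|y-v\|\le\varepsilon$. As $T(S,0)$ is closed, $T_\omega(S,0)\subseteq T(S,0)$ for every modulus.

If $v\in T(S,0)$, then $\{v\}$ is $\varepsilon$-self-tangent for $\omega_1$ and every $\varepsilon$. If $v\in D(S,0)$, the same is true for $\omega_0$. The remaining inclusions follow from $\omega_1\le\omega\le\omega_0$ and the closedness of the cones.

(ii) If $\rho(u)<\varepsilon$, then $\{u\}$ is $\varepsilon$-self-tangent. Since $K_\varepsilon$ is closed, the condition is sufficient. If it fails, then $\rho>2\varepsilon$ on a bounded open neighborhood $O$ of $v$, for some $\varepsilon>0$. The sets
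$$F_n:=\{u\in\operatorname{cl}O:\ \omega(x-tu)\ge2\varepsilon t\ \ \forall x\in S,\ \forall t\in(0,1/n]\}$$
are compact and $\varepsilon$-remote, and they cover $O$. Lemma 3.2 gives $v\notin K_\varepsilon$. $\square$

We now decide when the ordinary Abadie condition already implies $\omega$-ACQ.

**Theorem 3.4.** *Let $\omega$ be a modulus and $Q\ne\{0\}$ a closed convex cone.*

*(i) If $\operatorname{span}(Q\cup V_\omega)=\mathbb R^m$, then $Q\subseteq T(S,\bar x)$ implies $Q\subseteq T_\omega(S,\bar x)$.*

*(ii) If $\operatorname{span}(Q\cup V_\omega)\ne\mathbb R^m$, there is a locally Lipschitz function $g$, with a compact convexificator at $0$, such that $S:=\{x:g(x)\le0\}$ is compact, $\Delta$ is closed, and*
$$P=L(S,0)=T(S,0)=Q,\qquad T_\omega(S,0)=\{0\}.$$

*Proof.* (i) Fix $\varepsilon>0$. The convex set $G:=Q-Z_\varepsilon$ contains $0$ and spans $\mathbb R^m$. Hence $Q\subseteq G\subseteq\operatorname{cl}\operatorname{int}G$, and it suffices to show that $\operatorname{int}G$ is $\varepsilon$-self-tangent.

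Let $v=y-z\in\operatorname{int}G$, with $y\in Q$ and $z\in Z_\varepsilon$. There are $t_n\downarrow0$ and $y_n\to y$ with $x_n:=t_ny_n\in S$. The vectors $u_n:=y_n-z$ tend to $v$, so they eventually lie in $\operatorname{int}G$. Also $\omega(x_n-t_nu_n)=\omega(t_nz)\le\varepsilon t_n$, as required.

(ii) Choose a unit vector $e$ orthogonal to $Q\cup V_\omega$, and put
$$\chi(s):=\inf\{\omega(w):\langle w,e\rangle=s\}.$$
We claim that $\chi(s)/s\to+\infty$ as $s\downarrow0$. Otherwise there are $c$, $s_n\downarrow0$ and $z_n$ with $\langle z_n,e\rangle=1$ and $\omega(s_nz_n)\le cs_n$. Then $\|z_n\|\le c$. A cluster point $z$ of this sequence satisfies $\langle z,e\rangle=1$ and, by Proposition 1, belongs to $V_\omega$. This is impossible.

We may therefore choose $0<s_n\le n^{-2}$ with $\chi(s_n)\ge n^2s_n$. Put $t_n:=ns_n$ and
$$S_n:=\{t_ny+s_ne:\ y\in Q,\ \|y\|=1\},\qquad S:=\{0\}\cup\bigcup_{n\ge1}S_n .$$
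Points of $S_n$ have norm between $t_n$ and $2t_n$. Since $t_n\to0$ and $s_n/t_n\to0$, the set $S$ is compact and $T(S,0)=Q$. Theorem 3.3(i) gives $K_\varepsilon\subseteq e^\perp$.

Suppose that $v\in K_\varepsilon$ and $\|v\|>2\varepsilon$. Take $(\tau_k,u_k)\to(0,v)$ with $u_k\in K_\varepsilon$, and $x_k\in S$ with $\omega(x_k-\tau_ku_k)\le\varepsilon\tau_k$. Then $x_k\to0$, and $\|x_k\|\ge\varepsilon\tau_k$ for large $k$. Thus $x_k\in S_{n_k}$ with $n_k\to\infty$. As $\langle x_k-\tau_ku_k,e\rangle=s_{n_k}$, we obtain
$$n_kt_{n_k}\le\chi(s_{n_k})\le\varepsilon\tau_k\le\|x_k\|\le2t_{n_k},$$
a contradiction. Since $\varepsilon$ is arbitrary, $T_\omega(S,0)=\{0\}$.

Finally, let $g(x):=\min\{d_S(x),\,d_Q(x)+\|x\|^2\}$. This function is nonnegative and locally Lipschitz, and its zero set is $S$. If $x_t$ is a point of $S$ nearest to $tv$, then $x_t/t$ is bounded and its cluster points as $t\downarrow0$ lie in $T(S,0)=Q$. Hence $\liminf_{t\downarrow0}d_S(tv)/t\ge d_Q(v)$, and so $g^+(0;v)=d_Q(v)$. The function $d_Q$ is the support function of $\partial^*g(0):=Q^\circ\cap\operatorname{cl}B(0,1)$. With this choice, $\Delta=Q^\circ$ and $P=L(S,0)=Q$. $\square$

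When the spanning condition fails, $\omega$-ACQ can still be verified from the flatness of the feasible set.

**Proposition 2.** *Let $V$ be a subspace complementary to $\operatorname{span}P$, and let $\pi$ be the projection onto $V$ along $\operatorname{span}P$. If ACQ holds and $\omega(\pi(x-\bar x))=o(\|x-\bar x\|)$ as $x\to\bar x$ in $S$, then $\omega$-ACQ holds.*

*Proof.* Let $v$ lie in the relative interior of $P$. Take $t_n\downarrow0$ and $v_n\to v$ with $x_n:=t_nv_n\in S$. The vectors $u_n:=v_n-\pi v_n$ belong to $\operatorname{span}P$ and tend to $v$, so they eventually lie in the relative interior of $P$. Moreover, $\omega(x_n-t_nu_n)=\omega(\pi x_n)=o(t_n)$. Thus the relative interior of $P$ is $\varepsilon$-self-tangent for every $\varepsilon$, and its closure $P$ lies in $T_\omega(S,0)$. $\square$

For constraints with Lipschitz gradients, taken as convexificators, Hoffman's error bound for polyhedra [11] gives $\pi(x-\bar x)=O(\|x-\bar x\|^2)$ on $S$. In that case it is enough that ACQ hold and $\omega(z)=o(\|z\|^{1/2})$ as $z\to0$ in $V$.

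Remark 2 and Theorem 3.3 yield the following diagram, whose two outer arrows refer to the setting of [1].

$$
\text{GZCQ}\ \longrightarrow\ \omega_0\text{-ACQ}\ \longrightarrow\ \omega\text{-ACQ}\ \longrightarrow\ \text{ACQ}\ \longleftarrow\ \text{GACQ}
$$

The first example shows that $\omega_0$-ACQ does not imply GZCQ.

**Example 1.** Let $(u_n)$ be a dense sequence of distinct points of the unit circle in $\mathbb R^2$. Put $S:=\{0\}\cup\{2^{-n}u_n:n\ge1\}$ and $g(x):=\min\{d_S(x),\|x\|^2\}$, so that $S=\{x:g(x)\le0\}$. With $\partial^*g(0)=\{0\}$ we have $P=L(S,0)=T(S,0)=\mathbb R^2$. By Theorem 3.4(i), $\omega_0$-ACQ holds. However, no ray from the origin contains two nonzero feasible points, so $D(S,0)=\{0\}$. This also shows that Theorem 3.3(ii) does not extend to $\omega_0$.

The second example separates the CQs of different moduli.

**Example 2.** Let $h(x):=x_2-x_1^2$ on $\mathbb R^2$, with $\partial^*(\pm h)(0)=\{(0,\pm1)\}$. Then $P=T(S,0)=\mathbb R\times\{0\}$. As $t\downarrow0$, the distance $d_S(tu)$ is asymptotic to $t|u_2|$ if $u_2\ne0$, and to $t^2u_1^2$ if $u_2=0$. By Theorem 3.3(ii), $T_{\omega_\beta}(S,0)$ equals $P$ for $\beta>1/2$ and $\{0\}$ for $\beta\le1/2$.

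Two lemmas will replace the Lipschitz estimate in the proof of [1, Theorem 3.5].

**Lemma 3.5.** *Let $\theta$ have modulus $\omega$ near $\bar x$, and let $\bar x$ be a local minimizer of $\theta$ on $S$. If $c>0$ and $\theta^+(\bar x;u)<-c$ for all $u$ near $v$, then $v\notin T_\omega(S,\bar x)$.*

*Proof.* Assume that $\theta(0)=0$. Let $N$ be a neighborhood of $0$ on which $\theta$ is lsc, inequality (1) holds with constant $M$, and $\theta\ge0$ at feasible points. Let $O$ be a bounded open neighborhood of $v$ on which $\theta^+(0;\cdot)<-c$, and put $\varepsilon:=c/(2M)$. For $n$ so large that $t(\operatorname{cl}O+\operatorname{cl}B(0,\varepsilon))\subseteq N$ for all $t\in(0,1/n]$, define
$$F_n:=\{u\in\operatorname{cl}O:\ \theta(tu)\le-ct\ \ \forall t\in(0,1/n]\}.$$
These sets cover $O$, and they are compact because $\theta$ is lsc.

Suppose that $u\in F_n$, $0<t\le1/n$, $x\in S$ and $\omega(x-tu)\le\varepsilon t$. Then $\|x-tu\|\le\varepsilon t$, so $x\in N$ and
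$$\theta(x)\le\theta(tu)+M\varepsilon t\le-ct/2<0,$$
which is impossible. Hence each $F_n$ is $\varepsilon$-remote, and Lemma 3.2 gives $v\notin K_\varepsilon$. $\square$

**Lemma 3.6.** *Let $\varphi$ be lsc near $\bar x$ and Lipschitz from above along $z_1,\dots,z_s$ $(s\ge0)$ near $\bar x$, where $\operatorname{span}(P\cup\{z_1,\dots,z_s\})=\mathbb R^m$. Let $O$ be an open set meeting $P$, and suppose that $\varphi^+(\bar x;u)\le a$ on $O$. Then, for every $b>a$, there are $\delta>0$ and an open set $O'\subseteq O$ meeting $P$ such that*
$$\varphi(\bar x+tu)\le\varphi(\bar x)+bt\qquad\forall u\in O',\ \forall t\in(0,\delta].$$

*Proof.* Assume that $\varphi(0)=0$. Put $\eta:=(b-a)/2$, and let $M$ be a common constant for the $s$ one-sided estimates. Take $v\in O\cap P$ and $r>0$ with $B(v,3r)\subseteq O$. Choose $\tau>0$ with $\tau\sum_i\|z_i\|<r$ and $sM\tau\le\eta$, and set
$$Z:=\Big\{\sum_{i=1}^s\tau_iz_i:\ 0\le\tau_i\le\tau\Big\},\qquad G:=(P\cap B(v,r))-Z\subseteq B(v,2r).$$
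The set $G$ is convex, and its affine hull is $\operatorname{span}P+\operatorname{span}Z=\mathbb R^m$. So it contains a closed ball $C$ of positive radius. For large $n$, the sets
$$F_n:=\{u\in C:\ \varphi(tu)\le(a+\eta)t\ \ \forall t\in(0,1/n]\}$$
are closed, and they cover $C$. By Baire's theorem, one of them contains an open ball $W$.

Write the center of $W$ as $y-z$, with $y\in P$ and $z\in Z$. The open set $O':=W+z$ contains $y$ and lies in $B(v,3r)$. For $u\in O'$, one passes from $t(u-z)$ to $tu$ by $s$ steps along $z_1,\dots,z_s$, all within distance $t(\|v\|+3r)$ of the origin. Therefore, for all sufficiently small $t$, uniformly in $u\in O'$,
$$\varphi(tu)\le\varphi(t(u-z))+sM\tau t\le(a+2\eta)t=bt.\qquad\square$$

We can now state the KKT conditions. Given convexificators of $f_l$ and $-k_l$ at $\bar x$, put
$$\lambda_l:=\frac{f_l(\bar x)}{k_l(\bar x)},\qquad\Gamma_l:=\partial^*f_l(\bar x)+\lambda_l\,\partial^*(-k_l)(\bar x),\qquad\Gamma:=\operatorname{cl}\operatorname{co}\bigcup_{l\in L}\Gamma_l .$$

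**Theorem 3.7.** *Let $\bar x$ be a local weak efficient solution of MFP. Suppose that*

*(B) $\sigma_\Gamma$ is finite on a neighborhood of some point of $P$,*

*and that one of the following holds.*

*(H1) ACQ holds at $\bar x$. Near $\bar x$, each of the functions $f_l$, $-k_l$ is lsc and is Lipschitz from above along finitely many vectors which, together with $P$, span $\mathbb R^m$. The vectors may depend on the function, and there may be none.*

*(H2) For some modulus $\omega$, $\omega$-ACQ holds at $\bar x$ and all the functions $f_l$, $-k_l$ have modulus $\omega$ near $\bar x$.*

*Then*
$$0\in\Gamma+\operatorname{cl}\Delta.\tag{2}$$
*If all the sets $\partial^*f_l(\bar x)$ and $\partial^*(-k_l)(\bar x)$ are bounded, then (B) is automatic and the following assertions hold.*

*(i) There are $\alpha_l\ge0$ with $\sum_{l\in L}\alpha_l=1$ such that*
$$0\in\sum_{l\in L}\alpha_l\operatorname{co}\Big[\partial^*f_l(\bar x)+\frac{f_l(\bar x)}{k_l(\bar x)}\partial^*(-k_l)(\bar x)\Big]+\operatorname{cl}\Delta.$$

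*(ii) If, in addition, $\Delta$ is closed, there are $\mu_j,\gamma_i,\nu_i\ge0$ such that*
$$0\in\sum_{l\in L}\alpha_l\operatorname{co}\Gamma_l+\sum_{j\in J(\bar x)}\mu_j\operatorname{co}\partial^*g_j(\bar x)+\sum_{i\in I}\gamma_i\operatorname{co}\partial^*h_i(\bar x)+\sum_{i\in I}\nu_i\operatorname{co}\partial^*(-h_i)(\bar x).$$

*Proof.* Let $\theta:=\max_{l\in L}(f_l-\lambda_lk_l)$. Then $\theta(0)=0$. Since $k_l>0$ and $0$ is locally weak efficient, $\theta\ge0$ at all feasible points near $0$.

Write $a_l$ and $a_l'$ for the support functions of $\partial^*f_l(0)$ and $\partial^*(-k_l)(0)$. Here and below, the terms involving $k_l$ are omitted when $\lambda_l=0$. We have
$$\sigma_\Gamma=\max_{l\in L}(a_l+\lambda_la_l').$$
Wherever $\sigma_\Gamma$ is finite, all terms on the right are finite and $\theta^+(0;\cdot)\le\sigma_\Gamma$.

First, we claim that
$$\sigma_\Gamma(v)\ge0\quad\text{whenever } v\in P\text{ and }\sigma_\Gamma\text{ is finite near }v.\tag{3}$$
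Suppose that such a $v$ has $\sigma_\Gamma(v)<0$. The convex functions $\sigma_\Gamma$, $a_l$, $a_l'$ are finite, hence continuous, near $v$.

Under (H2), the function $\theta$ has modulus $\omega$, and $\theta^+(0;u)<-c$ near $v$ for some $c>0$. Lemma 3.5 gives $v\notin T_\omega(S,0)$, contrary to $\omega$-ACQ.

Under (H1), choose numbers $b_l>a_l(v)$ and $b_l'>a_l'(v)$ with $b_l+\lambda_lb_l'<0$. On some open neighborhood $O$ of $v$, the upper Dini derivatives of $f_l$ and $-k_l$ are bounded above by constants smaller than $b_l$ and $b_l'$, respectively. Apply Lemma 3.6 to these functions one after another, each time inside the open set produced at the previous step. We obtain $\delta>0$ and an open set $O'$ meeting $P$ such that
$$f_l(tu)-\lambda_lk_l(tu)\le(b_l+\lambda_lb_l')t<0\qquad\forall l\in L,\ \forall u\in O',\ \forall t\in(0,\delta].$$
Take $y\in O'\cap P$. By ACQ, there are $t_n\downarrow0$ and $y_n\to y$ with $t_ny_n\in S$. For large $n$ we have $y_n\in O'$, and hence $\theta(t_ny_n)<0$. This contradiction completes the proof of (3).

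Next, by (B), there are $v_1\in P$, $r>0$ and $C\in\mathbb R$ with $\sigma_\Gamma\le C$ on $\operatorname{cl}B(v_1,r)$. Suppose that $v\in P$ and $\sigma_\Gamma(v)<0$. By sublinearity, for small $s>0$ the function $\sigma_\Gamma$ is finite near $v+sv_1\in P$ and negative at that point, contrary to (3). Thus $\sigma_\Gamma\ge0$ on all of $P$.

It follows that $0\in\operatorname{cl}(\Gamma+\Delta)$, because a vector strictly separating $0$ from this closed convex set would belong to $P$ and make $\sigma_\Gamma$ negative. Choose $\xi_n\in\Gamma$ and $\eta_n\in\Delta$ with $\xi_n+\eta_n\to0$. Since $\langle\eta_n,v_1\rangle\le0$,
$$r\|\xi_n\|\le C-\langle\xi_n,v_1\rangle\le C-\langle\xi_n+\eta_n,v_1\rangle .$$
So $(\xi_n)$ is bounded. A cluster point belongs to $\Gamma\cap(-\operatorname{cl}\Delta)$, which proves (2).

Finally, let the convexificators of $f_l$ and $-k_l$ be bounded. Then $\sigma_\Gamma$ is finite everywhere, so (B) holds. The sets $\Gamma_l$ are compact, and hence $\Gamma=\operatorname{co}\bigcup_l\Gamma_l$. Every point of this set lies in $\sum_l\alpha_l\operatorname{co}\Gamma_l$ for some convex weights $\alpha_l$, which gives (i). Assertion (ii) follows from (i) and the identity $\operatorname{cone}A=\bigcup_{\mu\ge0}\mu\operatorname{co}A$. $\square$

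**Remark 3.** Locally Lipschitz functions satisfy the regularity part of (H1) with any basis of $\mathbb R^m$. In view of Remark 2, Theorem 3.7 therefore contains [1, Theorem 3.5]. If $\operatorname{int}P\ne\emptyset$, then (H1) asks only for ACQ, lower semicontinuity of $f_l$ and upper semicontinuity of $k_l$ near $\bar x$.

The next theorem shows that, for each modulus, no weaker CQ can replace $\omega$-ACQ.

**Theorem 3.8.** *Fix the constraints, their convexificators at $\bar x\in S$, a modulus $\omega$ and $p\ge1$. If $\omega$-ACQ fails, there are functions $f_1,\dots,f_p\ge0$ such that, with $k_l\equiv1$ and $\partial^*(-k_l)(\bar x)=\{0\}$:*

*(i) each $f_l$ has modulus $\omega$ near $\bar x$, is directionally differentiable at $\bar x$, and has a convexificator with at most $\lceil m/p\rceil$ points;*

*(ii) $\bar x$ is a weak efficient solution of MFP, but $0\notin\Gamma+\operatorname{cl}\Delta$.*

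*If $\omega=\omega_0$ and $S$ is closed, the $f_l$ can be chosen continuous.*

*Proof.* Choose a unit vector $v\in P\setminus T_\omega(S,0)$. There are $\varepsilon>0$ and $r\in(0,1)$ such that $O:=B(v,r)$ is disjoint from $K_\varepsilon$. By Lemma 3.2, $O$ is covered by compact sets $F_n\subseteq\operatorname{cl}O$ for which no pair in $(0,\delta_n]\times F_n$ is $\varepsilon$-admissible. We may take $0<\delta_n\le1/n$. Then
$$A:=(\{0\}\times\operatorname{cl}O)\cup\bigcup_n\big([0,\delta_n]\times F_n\big)$$
is compact. Define
$$\psi(x):=\min\Big\{0,\ \min_{(t,u)\in A}\big[\omega(x-tu)-\varepsilon t\big]\Big\}.$$
This function is real-valued. It is lsc because $\omega$ is lsc and $A$ is compact. Subadditivity gives $\psi(y)\le\psi(x)+\omega(y-x)$, so $\psi$ has modulus $\omega$. By the choice of $F_n$ and $\delta_n$,
$$\psi\le0,\qquad\psi=0\ \text{ on }S,\qquad\psi(tu)\le-\varepsilon t\ \text{ for }(t,u)\in A.\tag{4}$$

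Choose $w_1,\dots,w_m\in v^\perp$ with $\max_i\langle w_i,y\rangle\ge\|y\|/r$ for all $y\in v^\perp$. The vertices of a large simplex in $v^\perp$ centered at $0$ will do, with $w_1=0$ if $m=1$. Put
$$\xi_i:=\tfrac\varepsilon2(w_i-v),\qquad q(u):=\max_{1\le i\le m}\langle\xi_i,u\rangle.$$
For $u=sv+y$ with $y\in v^\perp$, we have $q(u)\ge\frac\varepsilon2(\|y\|/r-s)$. Hence $q\ge-\varepsilon$ on $O$, and $q(u)<0$ implies that a positive multiple of $u$ lies in $O$.

Let $\varphi:=\max\{\psi-q,0\}$. This function has modulus $\omega$, and $\varphi(0)=0$. By (4), $q+\varphi\ge\psi=0$ on $S$. We claim that $\varphi$ vanishes on an initial segment of every ray from the origin. If $q(u)\ge0$, then $\psi(tu)\le0\le q(tu)$ for all $t\ge0$. If $q(u)<0$, we may assume that $u\in O$, so that $u\in F_n$ for some $n$. Then $\psi(tu)\le-\varepsilon t\le q(tu)$ for $0\le t\le\delta_n$. This proves the claim.

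Cover $\{1,\dots,m\}$ by nonempty sets $I_1,\dots,I_p$, each with at most $\lceil m/p\rceil$ elements, and put
$$f_l(x):=\max\Big\{0,\ 1+\max_{i\in I_l}\langle\xi_i,x\rangle+\varphi(x)\Big\}.$$
Each $f_l$ has modulus $\omega$. By the claim, its directional derivative at $0$ is the support function of $\partial^*f_l(0):=\{\xi_i:i\in I_l\}$. This proves (i).

On $S$ we have $\max_lf_l\ge1+q+\varphi\ge1$, while $f_l(0)=1$ for all $l$. So $0$ is weak efficient. On the other hand, $\Gamma=\operatorname{co}\{\xi_1,\dots,\xi_m\}$ and $v\in P$. Thus $\langle\zeta,v\rangle\le-\varepsilon/2$ for every $\zeta\in\Gamma+\operatorname{cl}\Delta$, which proves (ii).

Finally, let $\omega=\omega_0$ and let $S$ be closed. The compact set $A':=\{tu:(t,u)\in A\}$ meets $S$ only at $0$. Replace $\psi$ by
$$\tilde\psi(x):=-\frac{\varepsilon\|x\|}{1-r}\cdot\frac{d_S(x)}{d_S(x)+d_{A'}(x)}\quad(x\ne0),\qquad\tilde\psi(0):=0 .$$
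This function is continuous and satisfies (4), so the same construction yields continuous $f_l$. $\square$

For $p\ge m$, the objectives just constructed are Gâteaux differentiable at $\bar x$, with their gradients as convexificators. Combining the preceding results gives the exact range of validity of the Abadie condition.

**Corollary 3.9.** *Let $Q\neq\{0\}$ be a closed convex cone, $\omega$ a modulus and $p\ge1$. The following statements are equivalent.*

*(a) Assertion (i) of Theorem 3.7 holds at every local weak efficient solution of every MFP with $p$ objectives at which ACQ holds, $P=Q$, and the functions $f_l,-k_l$ have modulus $\omega$ and bounded convexificators.*

*(b) $\operatorname{span}(Q\cup V_\omega)=\mathbb R^m$.*

*The equivalence remains true with GACQ in place of ACQ.*

*Proof.* If (b) holds, Theorem 3.4(i) gives $\omega$-ACQ, and Theorem 3.7 gives (a). If (b) fails, the constraint constructed in Theorem 3.4(ii) satisfies GACQ and ACQ but not $\omega$-ACQ. Theorem 3.8 then provides a counterexample to (a). $\square$

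**Remark 4.** For the lsc class, and for each Hölder class with exponent $\beta<1$, condition (b) means that $\operatorname{int}Q\ne\emptyset$. The moduli $\omega_{\beta,e}$ show that the spanning condition in (H1) cannot be relaxed. Indeed, if $\{0\}\ne Q\subseteq e^\perp$, the rule fails for some problem that satisfies GACQ with $P=Q$ and whose objectives are $\beta$-Hölder and Lipschitz along the whole hyperplane $e^\perp$.

The other two assumptions on the objectives in Theorem 3.7 cannot be dropped either.

**Example 3.** Take $m=2$, $p=1$, $k_1\equiv1$ and $\partial^*(-k_1)(0)=\{0\}$.

(a) Use the constraint of Example 1. Let $f_1:=1$ on $S$ and $f_1(x):=\max\{0,1-x_1\}$ elsewhere. The origin is a minimizer, $\partial^*f_1(0)=\{(-1,0)\}$ is a convexificator, and $\Delta=\{0\}$. Hence (2) fails, although (B) holds and $P=T(S,0)=\mathbb R^2$. Only lower semicontinuity near the origin is missing.

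(b) Let $g(x):=x_1^2-|x_2|$, with $\partial^*g(0)=\{0\}$, and let $f_1(x):=\max\{0,1-x_1+|x_2|^{1/2}\}$, with $\partial^*f_1(0)=\{-1\}\times\mathbb R$. Again $P=T(S,0)=\mathbb R^2$ and the origin is a minimizer. Now (H1) holds, but (B) and (2) fail.

We close with a problem whose objectives are discontinuous at the solution.

**Example 4.** On $\mathbb R^3$, let $b(x):=1$ if $x_1^2<x_2<2x_1^2$, and $b(x):=0$ otherwise. Consider the MFP with

$$
\begin{aligned}
f_1(x)&:=|1+x_1+x_2|+b(x),& k_1(x)&:=1+(\max\{0,x_3\})^{2/3},\\
f_2(x)&:=|1+x_1-x_2+x_3|+b(x),& k_2(x)&:=1+(\max\{0,-x_3\})^{2/3},\\
g(x)&:=-x_1,& h(x)&:=x_3-x_1^2-x_2^2 .
\end{aligned}
$$

For feasible $x$ with $r:=(x_1^2+x_2^2)^{1/2}\le1$, we have
$$\max_l\,(f_l-k_l)(x)\ge x_1+|x_2|-r^{4/3}\ge0.$$
Thus $\bar x=0$ is a local weak efficient solution. The function $b$ is lsc and vanishes on an initial segment of every ray from the origin. So we may take

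$$
\begin{gathered}
\partial^*f_1(0)=\{(1,1,0)\},\qquad\partial^*f_2(0)=\{(1,-1,1)\},\qquad\partial^*(-k_l)(0)=\{0\},\\
\partial^*g(0)=\{(-1,0,0)\},\qquad\partial^*(\pm h)(0)=\{(0,0,\pm1)\}.
\end{gathered}
$$

Then $\Delta$ is closed and $P=T(S,0)=\{v:v_1\ge0,\ v_3=0\}$.

None of $f_1,f_2,k_1,k_2$ is Lipschitz near $0$, and the numerators are discontinuous there. Also $D(S,0)=\{0\}$. Hence neither [1, Theorem 3.5] nor a rule based on feasible rays applies. However, $f_1$, $f_2$ and $-k_1$ are Lipschitz from above along $(0,0,1)$, and $-k_2$ is Lipschitz from above along $(0,0,-1)$. Thus (H1) holds, and Theorem 3.7(ii) guarantees multipliers. Indeed, with $\alpha_1=\alpha_2=\frac12$, $\mu=1$, $\gamma=0$ and $\nu=\frac12$,
$$\tfrac12(1,1,0)+\tfrac12(1,-1,1)+(-1,0,0)+\tfrac12(0,0,-1)=0 .$$
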